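# Four Statistics Suffice: Detecting Bounded Deviations from a Gaussian in Unknown Orientation with Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-distribution detection by maximum entropy coding maps data to a standard Gaussian in $\mathbb R^n$ and examines a short list of statistics. This paper asks what such a list can miss. We allow every alternative whose density is at most a constant times the Gaussian density, and treat its orientation as unknown.

If any detector succeeds with $o(n)$ samples, a radial or a directional statistic succeeds with a constant times as many. Detection with $O(n)$ samples is possible if and only if it is possible with a radial, directional, covariance, or one-dimensional projection statistic. None of the four can be dropped. The statistics may be weighted by functions of the radius matched to the alternative. For larger samples and Lipschitz density ratios, weighted maximum entropy coding of the radius and one projection matches the per-sample saving of every coder to any fixed accuracy, using a logarithmic factor more samples.

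The main tool is a structure result for random rotations: a distribution on $O(n)$ with relative entropy $I$ nearly annihilates everything except functions of the radius and about $I/n$ coordinates.

## I. Introduction

Suppose a generative network has turned the default distribution into $P=N(0,I_n)$. We receive IID test data $x^M=(x_1,\dots,x_M)$ in this latent space and must decide whether it came from $P$. Abolfazli, Zaeri Amirani, Høst-Madsen, Zhang and Bratincsak [1] propose to choose some statistics, code the data with their maximum entropy distributions, and compare with the default codelength. For the Gaussian default they suggest the radius, the direction and the covariance, and in one dimension they use histograms.

The inspiration for this method is Martin-Löf's test, which contains every effective test. A short list has no such guarantee. The question is most pressing when $n$ is large, because a density on $\mathbb R^n$ has far more features than there are samples.

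We answer it under two assumptions.

- **The alternative $Q$ satisfies $dQ/dP\le B$ for a constant $B$.** This describes a group anomaly, since no test on one sample has detection probability above $B$ times its false alarm probability. We assume no parametric form or symmetry, and no smoothness unless stated.
- **The orientation of $Q$ is unknown.** If a network maps the default to $P$, so does the same network followed by any rotation.

Theorem 5 determines the sample complexity of each such $Q$, up to constants, whenever it is below a small multiple of $n$. Only radius and direction matter there. Theorem 7, the main result, characterizes the alternatives detectable with $O(n)$ samples by four explicit quantities. Theorems 9 and 10 cover larger samples. Their impossibility parts need no smoothness, and their coders require a Lipschitz density ratio. All impossibility results apply even to detectors that know $Q$ up to rotation.

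### A. Related Work

The typicality test [2], applied to a Gaussian, is a radial test. Goodness-of-fit tests on the latent coordinates are developed in [3].

Optimality results in high dimensions are known for specific families. These include the Rayleigh test against monotone rotationally symmetric alternatives [4], tests against Gaussian covariance alternatives [5]–[7], and convex truncations of a Gaussian [8]. Searching for informative projections is projection pursuit [9]. The half-space Kolmogorov–Smirnov statistic appears in [10], and projections of Gaussian samples with $M\asymp n$ are studied in [11]. Our contribution is a converse for arbitrary bounded alternatives: when these kinds of statistics fail, every detector fails.

Several tools are borrowed. The second moment method is standard [12]. Harmonic expansions of correlations under a random rotation are used in [13], [14]. The comparison of Haar and Gaussian matrices in Lemma 3 follows [15], and a related coupling appears in [14]. Lemma 4 is in the spirit of Friedgut's junta theorem [16], and its greedy step resembles the conditioning arguments of [17], [18]. To our knowledge its gradient argument, which treats all harmonic degrees at once, is new.

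## II. Methodology

Throughout, $n\ge3$ and logarithms are natural. The positive constants $c,C$ depend only on $B$ and may change between lines. Inner products and norms of functions on $\mathbb R^n$ are those of $L^2(P)$. Put
$$q=dQ/dP\le B,\qquad h=q-1,\qquad\text{so that }\|h\|^2\le\|q\|^2\le B .$$

For $U\in O(n)$, let $Q_U$ have density ratio $q\circ U$. Let $M^*(Q)$ be the least $M$ for which some detector has $P_{FA}\le0.1$ under $P$ and $P_D\ge0.9$ under every $Q_U$. Expectations over $U$ use Haar measure unless another distribution is named.

Write $x=ru$ with $r=|x|$. Under $P$ the direction $u$ is uniform and independent of $r$. We write $du$ for its distribution and $E_r$ for expectation over the Gaussian radius. Expand $h=\sum_{j\ge0}h_j$, where $u\mapsto h_j(ru)$ is a spherical harmonic of degree $j$. The space of these harmonics has dimension $N_j$, with $N_1=n$ and $N_2\le n^2$. Define
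$$F(U)=\langle h,h\circ U\rangle=\sum_{j\geq0}F_j(U),\qquad F_j(U)=\langle h_j,h_j\circ U\rangle .$$

The four quantities are
$$R=\|h_0\|^2,\qquad \sigma_1=(EF_1^2)^{1/2},\qquad \sigma_2=(EF_2^2)^{1/2},$$
$$\Delta=\sup_{\Gamma}E_r\Big|\int_\Gamma\big(h(ru)-h_0(r)\big)\,du\Big|,$$
where $\Gamma$ ranges over the caps $\{u:\langle v,u\rangle>t\}$.

Here $R$ is the $\chi^2$ divergence of the radius. The numbers $\sigma_1$ and $\sigma_2$ measure, radius by radius, the change in the means of $u$ and $uu^T$. These are the statistics of the von Mises–Fisher and Bingham distributions. If $q$ depends only on $u$, then $\sigma_j=\|h_j\|^2/\sqrt{N_j}$, and in particular $\sigma_1=\sqrt n\,|E_Qu|^2$. Finally, $\Delta$ is a Kolmogorov–Smirnov distance for the best one-dimensional projection.

**Proposition 1.** *There are radial, directional, covariance and projection detectors that succeed with, respectively,*
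$$C/R,\qquad C/\sigma_1,\qquad C/\sigma_2,\qquad Cn/\Delta^2$$
*samples. Each has $P_{FA}\le0.01$. If $q$ depends only on $u$, the last three can be chosen independently of $Q$.*

*Proof.* The statistic $h_0(r)$ has mean $0$ under $P$ and mean $R$ under $Q_U$. Its variance is at most $BR$ under both. Chebyshev's inequality gives the first claim.

For $j=1,2$ let $k_j(x,x')=E_U\,h_j(Ux)h_j(Ux')$. By the addition theorem,
$$k_j(ru,r'u')=p_j(\langle u,u'\rangle)\int h_j(rw)h_j(r'w)\,dw,\qquad p_1(t)=t,\quad p_2(t)=\frac{nt^2-1}{n-1}.$$
This kernel is rotation invariant and positive semidefinite, and $k_j1=0$. Its Hilbert–Schmidt norm is $\sigma_j$, and $\langle q,k_jq\rangle=\sigma_j^2$. Hence $\|k_jq\|^2\le\sigma_j^3$.

Average $k_j$ over all pairs of distinct samples. Under $P$ the average has mean $0$ and variance at most $4\sigma_j^2/M^2$. Under $Q_U$ it has mean $\sigma_j^2$ and variance at most
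$$4B\sigma_j^3/M+4B^2\sigma_j^2/M^2 .$$
The threshold $20\sigma_j/M$ therefore works when $M\ge C/\sigma_j$. If $q$ depends only on $u$, then $k_j/\sigma_j$ does not depend on $Q$.

For the last detector, choose a cap attaining at least $\Delta/2$, and let $b(r)\in\{\pm1\}$ be the sign of its integral. Use
$$\sup_\Gamma\Big|\frac1M\sum_{i=1}^M b(r_i)\Big(1_\Gamma(u_i)-\int_\Gamma du\Big)\Big|.$$
Caps have VC dimension at most $n+1$. By symmetrization and the VC bound [19], the expectation under $P$ is at most $C\sqrt{n/M}$. Under $Q_U$, one of the averages has mean at least $\Delta/2$ and variance at most $1/M$. A large multiple of $\sqrt{n/M}$ serves as threshold. If $q$ depends only on $u$, we may take $b=1$. ∎

## III. Transformations

To show that nothing else works, we need three lemmas about rotations. The first turns a detector into a set of rotations that partly preserve $h$.

**Lemma 2.** *If $M\ge M^*(Q)$, there are $s\ge2$ and a set $\mathcal A\subset O(n)$ of Haar measure $e^{2-s}$ on which $F\ge s/(4M)$.*

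*Proof.* Let $\Lambda(x^M)=E_U\prod_iq(Ux_i)$. Cauchy–Schwarz applied to a successful detector gives $0.9^2\le0.1\,E_P\Lambda^2$. Since $1+F=\langle q,q\circ U\rangle\ge0$,
$$8.1\le E_P\Lambda^2=E(1+F)^M\le Ee^{MF}.$$
If $\Pr(MF\ge y)\le e^{2-4y}$ held for all $y>1/2$, integration would give $Ee^{MF}\le\frac43e^{1/2}<8.1$. Take a $y$ for which it fails, and put $\mathcal A=\{MF\ge y\}$. Then $s=2-\log\Pr(\mathcal A)<4y$. ∎

The next lemma controls sets $\mathcal A$ that are not too small. Here $\|\cdot\|_s$ is the $L^s$ norm under Haar measure.

**Lemma 3.** *For all $s\ge2$,*
$$\|F_1\|_s\le2\sqrt s\,\sigma_1,\qquad \|F_2\|_s\le8s\,\sigma_2,\qquad \Big\|\sum_{j\ge m}F_j\Big\|_s\le C(s/n)^{m/2}\quad(m=2,3).$$

*Proof.* Identify harmonics of degree $j$ with traceless symmetric tensors of order $j$. Then $F_j(U)=\operatorname{tr}(A_jU^{\otimes j})$, where $A_j$ is positive semidefinite, is supported on these tensors, and has trace $\tau_j=\|h_j\|^2$. We have $|F_j|\le\tau_j$, and Schur orthogonality gives
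$$EF_j^2=\|A_j\|_{HS}^2/N_j\le\tau_j^2/N_j.\tag{1}$$

Let $G=US$ be the polar decomposition of an $n\times n$ standard Gaussian matrix. Then $U$ is Haar distributed and independent of $S$. The operator $ES^{\otimes j}$ commutes with $O(n)$. Symmetric tensors decompose without multiplicities, so it acts on the traceless ones as a scalar $\gamma_j$. Evaluating it on $(e_1+ie_2)^{\otimes j}$ and using Jensen's inequality gives
$$\gamma_j=E\Big(\frac{S_{11}+S_{22}}2\Big)^j\ge\Big(\frac{E\operatorname{tr}S}n\Big)^j\ge(n/4)^{j/2}.$$
The last step is Hölder's inequality with $E\operatorname{tr}S^2=n^2$ and $E\operatorname{tr}S^4=n^2(2n+1)$.

The polynomial $\pi(G)=\operatorname{tr}(A_jG^{\otimes j})$ satisfies $E[\pi(G)\mid U]=\gamma_jF_j(U)$. Its coefficient tensor is symmetric and traceless, so $E\pi^2=j!\,\|A_j\|_{HS}^2$. Gaussian hypercontractivity [20] states that $\|\pi\|_s\le(s-1)^{j/2}\|\pi\|_2$. Hence
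$$\|F_j\|_s\le(4sj/n)^{j/2}\|A_j\|_{HS}.\tag{2}$$
Together with (1), this proves the first two claims.

For the third, put $y=n/s$ and fix $j\ge m$ with $\tau_j>0$. There are three cases.

- If $j\le y/16$, then (2) gives $\|F_j/\tau_j\|_s\le(4j/y)^{m/2}2^{m-j}\le Cy^{-m/2}$.
- If $y/16<j\le n/32$, apply (2) with $s'=n/(16j)\in[2,s)$. Then $E|F_j/\tau_j|^s\le E|F_j/\tau_j|^{s'}\le2^{-n/16}$.
- If $j>n/32$, then $N_j\ge\binom{n+j-2}{j}\ge2^{\min(j,n-2)}$. So (1) gives $E|F_j/\tau_j|^s\le2^{-n/32}$.

In the last two cases $\|F_j/\tau_j\|_s\le2^{-y/32}\le Cy^{-m/2}$. Sum over $j$, using $\sum_j\tau_j\le B$. ∎

The last bound in Lemma 3 is useless once $s$ is comparable to $n$. A set of measure $e^{-Cn}$ can nearly fix a few directions, and then it preserves functions of those directions. We now show that this is all it can preserve.

For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto it. Write $g_E$ for the conditional expectation of $g$ under $P$ given $(\Pi_Ex,|x|)$.

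**Lemma 4.** *Let $\nu$ be a distribution on $O(n)$ with relative entropy $I<\infty$ with respect to Haar measure. For every integer $d\ge1$ there is a subspace $E$ of dimension at most $d$ such that, for all $f,g\in L^2(P)$,*
$$\big|E_\nu\langle g-g_E,\ f\circ U\rangle\big|\le6\sqrt{\frac I{nd}}\ \|g\|\,\|f\| .$$

*Proof.* If $d\ge n$, take $E=\mathbb R^n$. Otherwise let $k=\lceil d/4\rceil$.

*Choice of $E$.* For a subspace $H$, let $I(H)$ be the relative entropy between the distributions of the restriction $U|_H$ under $\nu$ and under Haar measure. It is nondecreasing in $H$ and lies in $[0,I]$.

Start from $E=\{0\}$. Whenever adding at most two dimensions to $E$ raises $I(E)$ by more than $I/k$, add them. This happens at most $k-1$ times. At the end $\dim E<d/2$, and
$$I(H)-I(E)\le I/k\quad\text{whenever }H\supset E,\ \dim H\le\dim E+2.\tag{3}$$
Put $p=n-\dim E-1$, so that $p\ge n/4$.

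*Passage to gradients.* By density we may assume that $f$ and $g$ are polynomials. Write $x=z+\rho\theta$, where $z\in E$ and $\theta$ is a unit vector in $E^\perp$. Under $P$, the vector $\theta$ is uniform and independent of $(z,\rho)$.

Expand $g(z+\rho\theta)=\sum_ja_j(\theta)$ in harmonics on the unit sphere of $E^\perp$. Then $a_0=g_E(x)$. Similarly, expand $f(Uz+\rho\theta')=\sum_jb_j(\theta')$ on the unit sphere of $(UE)^\perp$. Let $\lambda_j$ be the eigenvalues of the positive Laplacian on these spheres. Using spherical gradients, define
$$\alpha(x)=\sum_{j\ge1}\lambda_j^{-1/2}\nabla a_j(\theta),\qquad \beta(x,U)=\sum_{j\ge1}\lambda_j^{-1/2}(\nabla b_j)(U\theta).$$
Since $U$ is an isometry between the two spheres, integration by parts gives, for every $U$,
$$\langle g-g_E,f\circ U\rangle=E_P\langle U\alpha(x),\beta(x,U)\rangle,\qquad E_P|\alpha|^2\le\|g\|^2,\qquad E_P|\beta|^2\le\|f\|^2.\tag{4}$$

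Let $H_x=E+\mathbb R\theta$. The vector $\alpha(x)$ does not depend on $U$ and is orthogonal to $H_x$. The vector $\beta(x,U)$ depends on $U$ only through $U|_{H_x}$.

*The entropy bound.* Fix $x$ with $\alpha=\alpha(x)\ne0$. Under Haar measure, given $U|_{H_x}$, the vector $w=U\alpha/|\alpha|$ is uniform on the unit sphere of a $p$-dimensional space. A uniform $w$ satisfies $Ee^{\langle\xi,w\rangle}\le e^{|\xi|^2/(2p)}$. By the variational formula for relative entropy, a distribution at relative entropy $\kappa$ from uniform therefore has a mean of squared length at most $2\kappa/p$.

By the chain rule, the average conditional relative entropy of $w$ under $\nu$ is $I(H_x+\mathbb R\alpha)-I(H_x)$. By (3) this is at most $I/k$. Thus
$$E_\nu\Big|E_\nu\big[U\alpha(x)\,\big|\,U|_{H_x}\big]\Big|^2\le\frac{2I}{kp}|\alpha(x)|^2\le\frac{32I}{nd}|\alpha(x)|^2 .$$
In the $\nu$-expectation of (4) we may replace $U\alpha(x)$ by this conditional mean, because $\beta$ is a function of $U|_{H_x}$. Cauchy–Schwarz over $(x,U)$ finishes the proof. ∎

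## IV. Multivariate Gaussian Default Model

Let $\nu$ be Haar measure conditioned on the set $\mathcal A$ of Lemma 2. Its relative entropy is $s-2$. Hölder's inequality gives, for every function $Y$,
$$E_\nu|Y|\le e\|Y\|_s.\tag{5}$$

### A. Fewer Samples than Dimensions

**Theorem 5.** *For every $Q$ with $q\le B$,*
$$c\min\{1/R,\ 1/\sigma_1,\ n\}\le M^*(Q)\le C\min\{1/R,\ 1/\sigma_1\}.$$

*Proof.* The upper bound is Proposition 1. If $M^*$ is finite, Lemma 2, inequality (5) and Lemma 3 with $m=2$ give
$$\frac s{4M^*}\le E_\nu F\le R+C\sqrt s\,\sigma_1+Cs/n .$$
Divide by $s\ge2$. ∎

So whenever $M^*<cn$, one of the first two detectors is optimal up to a constant factor.

### B. Linearly Many Samples

The next lemma shows that a detector which beats the first three statistics forces structure in a projection.

**Lemma 6.** *There is a constant $c_0>0$ with the following property. Let $K\ge1$, and suppose that*
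$$M^*(Q)\le Kn,\qquad R+\sigma_1+\sigma_2\le\frac{c_0}{Kn}.$$
*Then there are subspaces $E,E'$ of dimension at most $CK^4$, and a distribution $\nu$ on $O(n)$ with density at most $e^{4BKn}$, such that*
$$E_\nu\big\langle h_E-h_0,\ (h_{E'}-h_0)\circ U\big\rangle\ge cK^{-3}.\tag{6}$$

*Proof.* Take $s$ and $\nu$ from Lemma 2 with $M=M^*$, and put $\eta=s/(4Kn)$. Then $\eta\le E_\nu F\le B$. Hence $s\le4BKn$, which gives the density bound. By (5) and Lemma 3,
$$\eta\le R+Cs(\sigma_1+\sigma_2)+C(s/n)^{3/2}.$$
For small $c_0$, the first two terms total at most $\eta/2$, and $R\le\eta/4$. It follows that $s/n\ge cK^{-2}$, and so $\eta\ge cK^{-3}$.

Apply Lemma 4 to $\nu$ to get $E$, and to the distribution of $U^{-1}$ to get $E'$. Both distributions have relative entropy at most $4Kn\eta$. Replacing the two copies of $h$ in turn gives
$$E_\nu\langle h_E,h_{E'}\circ U\rangle\ge\eta-24B\sqrt{K\eta/d}.$$
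For $d=\lceil CK^4\rceil$ this is at least $\eta/2$. Removing $h_0$ from both functions lowers the inner product by $R\le\eta/4$. ∎

**Theorem 7.** *For all $B,K\ge1$ there are $\delta>0$ and $n_0$ such that, if $n\ge n_0$, $q\le B$ and $M^*(Q)\le Kn$, then*
$$\max\{nR,\ n\sigma_1,\ n\sigma_2,\ \Delta\}\ge\delta .$$
*Consequently, for any sequence $Q_n$ on $\mathbb R^n$ with uniformly bounded density ratios,*
$$M^*(Q_n)=O(n)\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\,(nR+n\sigma_1+n\sigma_2+\Delta)>0 .$$

*Proof.* The equivalence follows from the first statement and Proposition 1. For the first statement we may assume the hypotheses of Lemma 6, since otherwise one of the first three quantities exceeds $c_0/(3K)$. Let $d$ be its dimension bound and $\eta_0$ the right side of (6). All choices below, and the rates of all $o(1)$ terms, depend only on $B$ and $K$.

*The subspaces rarely align closely.* Let $\varrho(U)=\|\Pi_{E'}U\Pi_E\|_{op}$, and define $\varepsilon$ by $4\sqrt\varepsilon=e^{-4BK-1}$. Choose $\sqrt\varepsilon$-nets of the unit spheres of $E$ and $E'$, each with at most $(3/\sqrt\varepsilon)^d$ points.

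If $\varrho(U)>1-\varepsilon$, some pair of net points satisfies $|Uv-v'|\le4\sqrt\varepsilon$. For a fixed pair this has Haar probability at most $(4\sqrt\varepsilon)^{n-1}$. Therefore
$$\nu(\varrho>1-\varepsilon)\le e^{4BKn}(3/\sqrt\varepsilon)^{2d}(4\sqrt\varepsilon)^{n-1}=o(1).\tag{7}$$

*The correlation has a component of bounded degree.* Write
$$(h_E-h_0)(ru)=\phi_r(\sqrt n\,\Pi_Eu),\qquad (h_{E'}-h_0)(ru)=\phi'_r(\sqrt n\,\Pi_{E'}u).$$
Extend both functions by zero outside the ball of radius $\sqrt n$. They are bounded by $B$.

By [21], a $k$-dimensional projection of $\sqrt n\,u$ is within $2(k+3)/(n-k-3)$ of standard Gaussian in total variation, for $k\le n-4$. Apply this to the subspace $E+U^{-1}E'$. Uniformly in $U$, the inner product in (6) equals
$$E_rE_Z\big[\phi_r(\Pi_EZ)\,\phi'_r(\Pi_{E'}UZ)\big]+o(1),$$
where $Z\sim N(0,I_n)$ is independent of $r$.

The two Gaussian vectors here have cross-covariance of norm $\varrho(U)$. Their Hermite components of different degrees are uncorrelated, and those of degree $j$ have correlation at most $\varrho(U)^j$ [20]. Let $\ell(r)$ be the Gaussian $L^2$ norm of the part of $\phi_r$ of degree at most $J$. By (6) and (7),
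$$\eta_0\le B\,E_r\ell(r)+B^2(1-\varepsilon)^J+o(1).$$
Fix $J$ with $B^2(1-\varepsilon)^J\le\eta_0/4$. For large $n$ we get $E_r\ell(r)\ge\eta_0/(2B)$.

*One direction is enough.* By the Cramér–Wold theorem, indicators of half-spaces span a dense subspace of the Gaussian $L^2$ space on $E$. Approximate each of the finitely many orthonormal Hermite polynomials of degree at most $J$ by a finite combination of such indicators. Since $|\phi_r|\le B$, this gives half-spaces $\Omega_1,\dots,\Omega_N\subset E$ and a number $A$ with
$$\ell(r)\le A\sum_{i=1}^N\big|E_Z[(\phi_r1_{\Omega_i})(\Pi_EZ)]\big|+\frac{\eta_0}{4B}\quad\text{for every }r.$$
Because $\dim E\le d$, the numbers $A$ and $N$ can be chosen to depend only on $B$ and $K$. Some term of the sum then has $E_r$-expectation at least $\eta_0/(4ABN)$.

Use [21] again to replace $Z$ by $\sqrt n\,u$. The half-space becomes a cap $\Gamma$ whose axis lies in $E$. Its indicator is a function of $(\Pi_Ex,|x|)$, so $h_E$ and $h$ have the same integral over $\Gamma$ at almost every radius. Hence $\Delta\ge\eta_0/(4ABN)-o(1)$. ∎

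If $q$ depends only on the direction, Proposition 1 gives a single detector that needs no knowledge of $Q$. Thus, for bounded densities on the sphere in unknown orientation, the Rayleigh, Bingham and cap Kolmogorov–Smirnov tests together detect with $O(n)$ samples whatever can be so detected.

None of the four terms in Theorem 7 can be removed. In each example below, one term stays bounded away from zero and the other three tend to zero.

1. *Radius.* Let $h=n^{-1/2}\operatorname{sign}(r-\operatorname{median}(r))$. Then $nR=1$ and the other terms vanish.
2. *Direction.* Let $h=n^{-1/4}\operatorname{sign}(u_1)$. Then $R=\sigma_2=0$ and $\Delta\le n^{-1/4}$, while $n\sigma_1=n(E|u_1|)^2\to2/\pi$.
3. *Covariance.* For even $n$, let $h=\operatorname{sign}(S)$ with $S=\sum_{i\le n/2}u_i^2-\sum_{i>n/2}u_i^2$. Then $R=\sigma_1=0$ and $\|h_2\|^2\ge(E|S|)^2/ES^2\to2/\pi$. By symmetry, the axis of any cap may be taken in the span of $e_1$ and $e_n$. Swapping the remaining coordinates of the two halves preserves the cap and reverses $h$ with probability $1-o(1)$. So $\Delta\to0$.
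4. *Projection.* Let $h=\operatorname{sign}(u_1u_2u_3)$. Sign changes of coordinates show that $R=\sigma_1=\sigma_2=0$. The integral of $h$ over $\{u_1+u_2+u_3>0\}$ is $\frac12-\frac34\Pr(|Z_3|<|Z_1|+|Z_2|)$. This is a nonzero constant, because the probability exceeds $2/3$.

### C. Coding

We now allow arbitrary $M$ and return to codelengths. The density $q_EP$ is the maximum entropy density among those giving $(\Pi_Ex,|x|)$ the same distribution as $Q$ does. Following the weighting principle of [1], we average over the unknown orientation. For $0<a\le1$, put $f=(1-a)q_E+a$ and
$$W_{E,a}(x^M)=P(x^M)\,E_V\prod_{i=1}^Mf(Vx_i),$$
where $V$ is Haar distributed. This is a rotation invariant probability density. Its saving over the default codelength is $\log(W_{E,a}/P)$.

**Lemma 8.** *If $q$ is $L$-Lipschitz, $d\geq 1$ and $\dim E\le d$, then*
$$\log\frac{W_{E,a}(x^M)}{P(x^M)}\ge\sum_{i=1}^M\log f(x_i)-Cnd\log\big(nM(L+2)\big)-\frac3{anM^2}\sum_{i=1}^M|x_i| .$$

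*Proof.* Let $\sqrt\varepsilon=1/(nM^2(L+2))$ and $\mathcal N=\{V:\|\Pi_EV-\Pi_E\|_{op}\le\varepsilon\}$. The maps $\Pi_EV$ lie in the unit ball of a normed space of dimension at most $nd$. They are covered by at most $(3/\varepsilon)^{nd}$ balls of radius $\varepsilon$ centered at such maps. These balls have equal measure, so $\mathcal N$ has measure at least $(\varepsilon/3)^{nd}$.

In the notation of Lemma 4, $q_E(x)=\int q(z+\rho\theta)\,d\theta$. For $V\in\mathcal N$, replacing $x$ by $Vx$ changes $z$ by at most $\varepsilon|x|$ and $\rho$ by at most $\sqrt{2\varepsilon}\,|x|$. Hence
$$|\log f(Vx)-\log f(x)|\le3L\sqrt\varepsilon\,|x|/a .$$
Restrict the average defining $W_{E,a}$ to $\mathcal N$. ∎

**Theorem 9.** *Suppose $q\le B$ is $L$-Lipschitz and $M^*(Q)\le Kn$, with $K\ge1$. Then at least one of the following holds.*

1. *One of the first three detectors of Proposition 1 succeeds with $CKn$ samples.*
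2. *For some $E$ of dimension at most $CK^4$, the detector $\log(W_{E,1/2}/P)\ge\log10$ succeeds with $CK^7n\log(nK(L+2))$ samples.*

*Proof.* If the first case fails, Lemma 6 applies. By Cauchy–Schwarz, one of its subspaces, say $E$, has $w=\|h_E\|^2\ge cK^{-3}$. The false alarm bound is Markov's inequality. By invariance it suffices to consider data from $Q$.

Here $f=1+h_E/2$. For $-1\le t\le B$,
$$(1+t)\log(1+t/2)\ge t/2+ct^2,\qquad|\log(1+t/2)|\le|t| .$$
So $E_Q\log f\ge cw$ and $E_Q(\log f)^2\le Bw$. Also $E_Q|x|\le\sqrt{Bn}$. By Lemma 8 and the inequalities of Chebyshev and Markov, the detector succeeds once $Mw\ge CK^4n\log(nM(L+2))$. The stated sample size satisfies this. ∎

For the amount of compression, the polynomial loss in $K$ disappears. Define
$$G_M=\sup_W\inf_U\frac1M\,E_{Q_U^M}\log\frac{W(x^M)}{P(x^M)},\qquad D_d=\sup_{\dim E\le d}E_P[q_E\log q_E],$$
where $W$ ranges over all probability densities. Thus $G_M$ is the best saving per sample of any coder that does not know the orientation. The number $D_d$ is the largest divergence visible in the radius and $d$ coordinates.

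**Theorem 10.** *If $q\le B$, then for all $M\ge1$ and $1\le d\le n$,*
$$G_M\le D_d+C\Big(\frac M{nd}\Big)^{1/4}.$$
*If $q$ is also $L$-Lipschitz, the coders $W_{E,1/M}$ give*
$$G_M\ge D_d-\frac{Cnd\log(nM(L+2))}M .$$

*Proof.* For the upper bound, draw $U$ from Haar measure and the data from $Q_U^M$. Let $\bar Q$ be the marginal distribution of the data. Averaging over $U$ gives $MG_M\le D(\bar Q\|P^M)$.

Let $\nu_i$ be the posterior of $U$ after $i$ samples, and let $I_i$ be its relative entropy from Haar measure. Put $\Phi(g)=E_P[g\log g]$. The chain rule gives
$$D(\bar Q\|P^M)=\sum_{i=0}^{M-1}E\,\Phi\big(E_{\nu_i}\,q\circ U\big).$$
The expectation of $I_i$ is the mutual information between $U$ and $i$ samples. It is therefore at most $iD(Q\|P)\le M\log B$.

For each posterior, apply Lemma 4 to the distribution of $U^{-1}$. It gives a subspace $E$ of dimension at most $d$ with
$$\big\|E_{\nu_i}\,q\circ U-E_{\nu_i}\,q_E\circ U\big\|\le C\sqrt{I_i/(nd)} .$$
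Both functions take values in $[0,B]$, where $|t\log t-t'\log t'|\le C|t-t'|^{1/2}$. By convexity, $\Phi(E_{\nu_i}q_E\circ U)\le\Phi(q_E)\le D_d$. Therefore
$$\Phi(E_{\nu_i}\,q\circ U)\le D_d+C\big(I_i/(nd)\big)^{1/4}.$$
Jensen's inequality completes the upper bound.

For the lower bound, take expectations in Lemma 8 with $a=1/M$. Concavity of the logarithm gives $E_Q\log f\ge(1-1/M)\Phi(q_E)$, and $\Phi(q_E)\le\log B$. Use $E_Q|x|\le\sqrt{Bn}$ and take the supremum over $E$. ∎

Let $M\ge n$ and $0<\delta<1$, and choose $d=\min\{n,\lceil CM/(n\delta^4)\rceil\}$. Then $G_M\le D_d+\delta/2$, where for $d=n$ we use $G_M\le D(Q\|P)=D_n$. So, for $L$-Lipschitz $q$, a weighted maximum entropy coder saves at least $G_M-\delta$ per sample on
$$C\delta^{-5}M\log\big(nM(L+2)/\delta\big)$$
samples.

## V. Conclusion, Limitations, and Future Work

For a Gaussian default and bounded alternatives in unknown orientation, radius, direction, covariance and one-dimensional projections account for everything detectable with $O(n)$ samples. The first two account for everything detectable with $o(n)$ samples. At any sample size, a constant coding gain must come from the radius and $O(\lceil M/n\rceil)$ coordinates.

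The results identify which kinds of statistics are needed. In general the radial weights and the density $q_E$ depend on $Q$, and the cost of learning them is not included. We make no claim that searching over projections is computationally efficient. The theorems do not cover density ratios that grow with $n$, or anomalies known to be sparse in the given coordinates, where the covariance selection of [1] can help.

The constant $\delta$ in Theorem 7 is not explicit, and the powers of $K$ in Theorem 9 are unlikely to be sharp. Determining $M^*(Q)$ up to logarithmic factors throughout the range $n\ll M\ll n^2$ is left open.

## References

[1] M. Abolfazli, M. Zaeri Amirani, A. Høst-Madsen, J. Zhang, A. Bratincsak, "Out-of-distribution detection using maximum entropy coding," arXiv:2404.17023, 2024.

[2] E. Nalisnick, A. Matsukawa, Y. W. Teh, B. Lakshminarayanan, "Detecting out-of-distribution inputs to deep generative models using typicality," arXiv:1906.02994, 2019.

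[3] P. Bomatter, J. Geary, H. Gouk, "The signal in the noise: OOD detection through goodness-of-fit testing in factorised latent spaces," arXiv:2605.22496, 2026.

[4] C. Cutting, D. Paindaveine, T. Verdebout, "Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives," *Ann. Statist.* 45, 2017.

[5] A. Onatski, M. Moreira, M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.* 41, 2013.

[6] T. T. Cai, Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli* 19, 2013.

[7] P. R. Hansen, W. Ploberger, C. Tong, "Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives," arXiv:2609.27200, 2026.

[8] A. De, S. Nadimpalli, R. Servedio, "Testing convex truncation," *SODA*, 2023.

[9] P. J. Huber, "Projection pursuit," *Ann. Statist.* 13, 1985.

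[10] R. Beran, P. W. Millar, "Confidence sets for a multivariate distribution," *Ann. Statist.* 14, 1986.

[11] P. Bickel, G. Kur, B. Nadler, "Projection pursuit in high dimensions," *PNAS* 115, 2018.

[12] Yu. Ingster, I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[13] B. Klartag, O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *STOC*, 2011.

[14] D. Ellis, G. Kindler, N. Lifshitz, D. Minzer, "Product mixing in compact Lie groups," *STOC*, 2024.

[15] M. B. Marcus, G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton, 1981.

[16] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica* 18, 1998.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.* 19, 2008.

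[18] P. Raghavendra, N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

[20] S. Janson, *Gaussian Hilbert Spaces*, Cambridge, 1997.

[21] P. Diaconis, D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.
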